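# On the Smoothed Complexity of the Lasso Path with Noisy Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy methods compute the Lasso for all penalties at a cost of one step per kink of the regularization path. The number of kinks is exponential in the worst case. It is polynomial after a small random perturbation of the design, but the published bounds are not tight and gain nothing from noise in the response. We study $n\times p$ problems with design noise of relative size $\sigma$ and response noise of relative size $\tau\ge\sigma$. For designs of every shape, we show that the expected number of kinks is $\tilde O(\min(n,p)\sqrt{n/(\sigma\tau)})$. For $p\ge Cn$ and $\sigma$ below roughly $1/n$, we determine the smoothed complexity up to logarithmic factors: it is $\min\{n/\sigma,\ n^{3/2}/\sqrt{\sigma\tau}\}$. Response noise therefore starts to help only when it exceeds the design noise by a factor of $n$. Without design noise, it cannot guarantee a path of polynomial length.

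## 1 Introduction

The Lasso solution is piecewise linear in the penalty, and homotopy methods trace it from kink to kink (Osborne et al., 2000; Efron et al., 2004). In practice the number of kinks appears to be linear in the size of the problem (Rosset and Zhu, 2007). Yet Mairal and Yu (2012) built problems with $p$ variables and $(3^p+1)/2$ linear pieces.

Smoothed analysis (Spielman and Teng, 2004) asks how much of such a worst case survives noise. Li and Singer (2018) proved the first polynomial bound for a perturbed design, and Sharma (2026) recently proved a smaller one in expectation. The true order of the smoothed complexity was left open.

Both works fix the response. In regression, however, the response is usually much noisier than the design. We give the two noises separate levels and determine what each contributes.

**Contributions.**

1. An upper bound for all $n$ and $p$ in which the design noise enters only as $\sigma^{-1/2}$. (Theorem 1)
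2. A matching lower bound for overcomplete designs. It also shows that $n/\sigma$ kinks survive response noise $n$ times larger than the design noise. (Theorem 3)
3. Together with a complementary upper bound (Theorem 2), the joint dependence on $n$, $\sigma$ and $\tau$, up to logarithms. (Corollary 4)
4. A fixed design whose expected path length is superpolynomial in the Gaussian linear model. (Corollary 5)

### 1.1 The path complexity problem

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, and let $y\in\mathbb R^n$. The Lasso path is

$$\beta(\lambda)=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad\lambda>0 .$$

A *kink* is a penalty at which $\beta$ is not differentiable, and $N(X,y)$ is the number of kinks. Rescaling $X$ or $y$ does not change $N$. Unmarked norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

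## 2 Conditions and main results

**Definition (Smoothed path complexity).** Let $0<\sigma\le\tau\le1$, and put $\varsigma=\sigma/\sqrt n$ and $\eta=\tau/\sqrt n$. A *smoothed instance* is

$$X=\bar X+\varsigma G,\qquad y=\bar y+\eta\xi ,$$

where $\max_j\|\bar x_j\|\le1$, $\|\bar y\|\le1$, and all entries of $G$ and $\xi$ are independent standard Gaussians. The *smoothed path complexity* is

$$S(n,p,\sigma,\tau)=\sup_{\bar X,\bar y}\ \mathbb E\,N(X,y).$$

Throughout, $m=\min(n,p)$ and $L=\log(8np/\sigma)$.

### 2.1 Main results

**Theorem 1 (Noisy-Response Upper Bound).** *For all $n$ and $p$,*
$$S(n,p,\sigma,\tau)\le CL^3\,\frac{m\sqrt n}{\sqrt{\sigma\tau}} .$$

**Theorem 2 (Overcomplete Upper Bound).** *If $p\ge2n$, then $S(n,p,\sigma,\tau)\le CL^3\,n/\sigma$.*

**Theorem 3 (Lower Bound).** *There is a constant $C$ such that, if $p\ge Cn$, $n\ge L^C$ and $\sigma\le1/(nL^C)$, then*
$$S(n,p,\sigma,\tau)\ge L^{-C}\min\Big\{\frac n\sigma,\ \frac{n^{3/2}}{\sqrt{\sigma\tau}}\Big\}.$$

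**Corollary 4 (Smoothed Path Complexity).** *Under the conditions of Theorem 3, up to factors $L^{O(1)}$,*
$$S(n,p,\sigma,\tau)\asymp\begin{cases}n/\sigma,&\tau\le n\sigma,\\ n^{3/2}/\sqrt{\sigma\tau},&\tau\ge n\sigma .\end{cases}$$

**Corollary 5 (Response Noise Alone).** *Fix $\tau\in(0,1]$. For all large $n$ there are a deterministic $X$ with $O(n)$ columns and a vector $\beta^*$ with $\|X\beta^*\|\le1$ such that $\mathbb E\,N(X,X\beta^*+\eta\xi)\ge\exp(n^c)$.*

*Proof.* Apply Theorem 3 with $\sigma=\exp(-n^{c'})$ for a small $c'$. Fix a realization of $X$ of rank $n$ for which $\mathbb E[N\mid X]$ is at least its mean. ∎

### 2.2 Discussion of Theorems 1–3

For $n\ge p$ and $\|\bar X\|\le1$, Li and Singer (2018) obtain $O(n^{1.1}(p/(\delta\sigma))^6)$ kinks with probability $1-\delta$. Sharma (2026, Theorem 5.9) obtains an expectation of order $np^{5/2}\sigma^{-2}(1+\log(np/\sigma))$ in the Gaussian design model of that paper. Theorem 1 improves the dependence on $n$, $p$ and $\sigma$ in both bounds, even at $\tau=\sigma$.

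The upper bounds track the margin of each inactive column against the residual, which is stable even when the coefficients are not. Mehta and Gray (2012) use these margins and this stability to show that inactive atoms stay inactive when a dictionary is perturbed. We count the times at which a margin vanishes. Li and Singer also delete columns to make the residual independent of their noise.

The closest precedent for the exponent $\sigma^{-1/2}$ is the analysis of the simplex method by Bach and Huiberts (2025). There, constraint noise supplies slack and a random objective supplies large multipliers. The two noises divide the work in the same way in Theorem 1.

The lower bound couples two components. The first is a chain of folds, related to the polyhedra of Ben-Tal and Nemirovski (2001), which Huiberts et al. (2023) used for smoothed lower bounds. The second is a random polytope, whose shadows have about $n^{3/2}$ edges, as in Borgwardt (1987). The chain drags the solution across the polytope about $1/\sqrt{\sigma\tau}$ times. The difficulty is to show that both components keep working when they are coupled and every entry is perturbed.

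**Remarks on conditions.** The upper bounds hold for all $\sigma\le\tau\le1$. We prove tightness only under the conditions of Theorem 3. Up to logarithms, $\sigma\le1/n$ is the range in which both cases of Corollary 4 occur. The condition $n\ge L^C$ allows $p$ and $1/\sigma$ to be as large as $\exp(n^c)$. The powers of $L$ are not optimized.

## 3 Tools

### 3.1 The residual path

Put $t=1/\lambda$, $b(t)=t\beta(1/t)$ and $u(t)=ty-Xb(t)$. Then $b$ minimizes $\frac12\|ty-Xb\|^2+\|b\|_1$. The optimality conditions are

$$|x_j^\top u|\le1\ \text{ for all }j,\qquad x_j^\top u=\operatorname{sign}b_j\ \text{ if }b_j\ne0 .$$

We use the following standard facts (Mairal and Yu, 2012; Tibshirani and Taylor, 2012; Tibshirani, 2013). They hold almost surely for $X$ and all of its column submatrices.

- For every $y$ the solution is unique, and it is continuous and piecewise linear in $t$, with finitely many pieces.
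- The columns in the active set $J=\operatorname{supp}b$ are linearly independent, so $|J|\le m$.
- The vector $u$ is the projection of $ty$ onto $\{u:\|X^\top u\|_\infty\le1\}$. Its Jacobian in $y$ is $tP_J^\perp$ almost everywhere, where $P_J^\perp$ projects onto the orthogonal complement of the active columns.

On each piece,

$$u=tv+d,\qquad v=u'=P_J^\perp y,\qquad d=X_J(X_J^\top X_J)^{-1}\operatorname{sign}b_J .$$

Since $v\perp d$, we have $t\|v\|\le\|u\|\le t\|y\|$. Thus the *relative velocity* $z=tv/\|u\|$ has norm at most one.

A superscript $I$ or $j$ refers to the problem with those columns deleted. Uniqueness and the optimality conditions give

$$b_I=0\iff|x_j^\top u^I|\le1\ \text{ for all }j\in I,\qquad\text{and in that case }u=u^I. \tag{1}$$

### 3.2 Counting kinks

Say that column $j$ *crosses* at $t$ if $|x_j^\top u^j(t)|=1$.

**Lemma 6 (Kinks Are Crossings).** *Almost surely, every crossing is a kink at which the crossing column enters or leaves $J$, and exactly one column crosses at each kink.*

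*Proof.* If no column crosses at $t$, then $J$ is locally constant by (1), and $t$ is not a kink.

The path $u^j$ is independent of $x_j$. Hence, almost surely, $j$ crosses only in the interior of a piece of $b^j$, and with nonzero slope. By (1) it then enters or leaves.

If $j$ and $l$ both crossed at $t$, then $u^j(t)=u^l(t)=u^{\{j,l\}}(t)$. So $t$ would be a kink of $b^j$, which we have excluded. ∎

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. For a fixed vector $u\neq0$, define

$$\theta_{j,\pm}(u)=\frac{1\mp\bar x_j^\top u}{\varsigma\|u\|},\qquad q_j(u)=\Pr\{|x_j^\top u|>1\}=\sum_\pm\bar\Phi(\theta_{j,\pm}(u)).$$

Condition on everything except $x_j$, and let $u,v,z$ refer to the path without $j$. For a weight $\omega(t,x_j)\ge0$, Rice's formula (Azaïs and Wschebor, 2009) reads

$$\mathbb E\sum_{t:\ j\text{ crosses}}\omega=\frac1\varsigma\int_0^\infty\sum_\pm\varphi(\theta_{j,\pm})\,\mathbb E\big[\omega\,|x_j^\top z|\ \big|\ x_j^\top u=\pm1\big]\,\frac{dt}t . \tag{2}$$

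Here it is simply the change of variables $t=(\pm1-x_j^\top d)/x_j^\top v$ on each piece. Splitting the noise of $x_j$ along $u$ and $u^\perp$ gives, for any fixed $h$,

$$\mathbb E\big[|x_j^\top h|\ \big|\ x_j^\top u=\pm1\big]\le|\bar x_j^\top h|+\varsigma(1+|\theta_{j,\pm}|)\|h\| . \tag{3}$$

Mills' inequality for $\theta\le2\sqrt L$, and a direct bound otherwise, give

$$(1+|\theta|)\varphi(\theta)\le CL\,\bar\Phi(\theta)+Ce^{-L}. \tag{4}$$

By (1), $\sum_j\mathbb E\,q_j(u^j)=\mathbb E|J|\le m$. Hence, for each $t$ and conditionally on $y$,

$$\mathbb E\sum_{j,\pm}\big(1+|\theta_{j,\pm}(u^j)|\big)\,\varphi(\theta_{j,\pm}(u^j))\le CLm . \tag{5}$$

**Lemma 7 (Window).** *There is a deterministic interval $(t_0,t_1)$, with $\log(t_1/t_0)\le CL$, outside which the expected number of kinks is at most $C$.*

The proof is in Appendix A.

## 4 Upper bounds

### 4.1 Noisy responses

Define the *speed* $s$ of a kink of column $j$ as $|b_j'|$ on the side where $j$ is active. Design noise will limit the number of fast kinks, and response noise the number of slow ones. The sums below range over the kinks in $(t_0,t_1)$.

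**Lemma 8 (Few Fast Kinks).** $\ \mathbb E\sum s\le CL^2m/\varsigma$.

*Proof.* Let $J$ and $v$ belong to the side of the kink where $j$ is inactive. On the other side, $b'$ is the least-squares coefficient vector of $y$ on the columns $J\cup\{j\}$. Therefore
$$s=\frac{|x_j^\top v|}{\|P_J^\perp x_j\|^2}.$$
Since $|x_j^\top v|\le\|P_J^\perp x_j\|\,\|v\|$,
$$s\,|x_j^\top z|\le\frac{t\|v\|^2}{\|u\|}\le\|y\| .$$
Apply (2) with $\omega=s$ on the window, and then use (5) and $\mathbb E\|y\|\le2$. ∎

**Lemma 9 (Few Slow Kinks).** $\ \mathbb E\sum1/s\le CL^{5/2}m/\eta$.

*Proof.* Fix $X$, $t$ and $j$. If $b_j>0$, then for every $\zeta\ge-b_j/t$ the solution for the response $y+\zeta x_j$ is $b+t\zeta e_j$, because the residual does not change. So on each line $\{y_0+\zeta x_j\}$ with $y_0\perp x_j$, the positive part of $b_j/t$ has the form $(\zeta-\zeta_0)_+$.

Given the line, $\zeta$ is Gaussian with standard deviation $\eta/\|x_j\|$. By (4), for $h>0$,
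$$\Pr\{0<b_j\le ht\mid X\}\le\frac{h\|x_j\|}\eta\Big(CL\Pr\{b_j>0\mid X\}+Ce^{-L}\Big).$$
The same holds for $-b_j$. Since $|J|\le m$ and $\mathbb E\max_j\|x_j\|\le C\sqrt L$,
$$\sum_j\Pr\{0<|b_j(t)|\le ht\}\le CL^{3/2}mh/\eta .$$

As $h\to0$, a kink of column $j$ with speed $s$ contributes $(1+o(1))h/s$ to
$$\int_{t_0}^{t_1}\mathbf 1\{0<|b_j(t)|\le ht\}\,\frac{dt}t .$$
Divide by $h$ and apply Fatou's lemma. ∎

*Proof of Theorem 1.* By Lemma 7 and the Cauchy–Schwarz inequality,
$$\mathbb EN\le C+\Big(\mathbb E\sum s\Big)^{1/2}\Big(\mathbb E\sum\frac1s\Big)^{1/2}\le\frac{CL^{9/4}m}{\sqrt{\varsigma\eta}} .\qquad∎$$

### 4.2 Overcomplete designs

The quantity $q_j(u)$ is the probability that an independent ghost copy of column $j$ violates its constraint at $u$. The next lemma shows that few such ghosts are aligned with the velocity. It combines the sampling argument of Clarkson and Shor (1989) with the perceptron covering argument of Zhang (2002).

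**Lemma 10 (Ghost Columns).** *For each $t$,*
$$\mathbb E\sum_{j\notin J}q_j(u)\,|\bar x_j^\top z|\le C\sqrt n\,L^{3/2}.$$

*Proof.* For a fixed set $I$, condition on $y$ and the columns outside $I$. By (1), $I\cap J=\emptyset$ has conditional probability $\prod_{j\in I}(1-q_j(u^I))$, and on this event $u=u^I$. Hence
$$\Pr\Big\{I\cap J=\emptyset,\ \sum_{j\in I}q_j(u)\ge a\Big\}\le e^{-a}. \tag{6}$$
A union bound over the complements of sets of size at most $n$ gives $\sum_{j\notin J}q_j(u)\le CnL$, except with probability $e^{-3L}$.

Fix $\alpha\in(0,1]$ and start from $\hat z=0$. While some $j$ has $|\bar x_j^\top(z-\hat z)|>\alpha/4$, add $\pm(\alpha/4)\bar x_j$ to $\hat z$, using the sign of that inner product. Each step lowers $\|z-\hat z\|^2$ by at least $\alpha^2/16$. The final $\hat z$ therefore lies in a deterministic family of size $\exp(CL/\alpha^2)$.

Let $I=\{j:|\bar x_j^\top\hat z|>3\alpha/4\}$. This set contains every $j$ with $|\bar x_j^\top z|>\alpha$, and each of its members has $|\bar x_j^\top z|>\alpha/2$.

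Except with probability $e^{-3L}$, every submatrix of $G$ with at most $n$ columns has squared norm at most $CnL$. Since $X_J^\top z=0$, we then have
$$\|\bar X_J^\top z\|^2=\varsigma^2\|G_J^\top z\|^2\le CL,$$
and so $|I\cap J|\le CL/\alpha^2$. Thus $I\setminus J$ lies in a deterministic family of size $\exp(CL^2/\alpha^2)$. By (6), except with a further probability $e^{-3L}$,
$$\sum_{j\notin J,\ |\bar x_j^\top z|>\alpha}q_j(u)\le CL^2/\alpha^2 .$$

Use this for dyadic $\alpha\ge\alpha_0$, where $\alpha_0\asymp\min\{1,\sqrt{L/n}\}$. The sum in the lemma is then at most $CnL\alpha_0+CL^2/\alpha_0$, and also at most $CnL$. The smaller of these is $O(\sqrt nL^{3/2})$. The exceptional events contribute $O(1)$. ∎

*Proof of Theorem 2.* We may assume $p\ge4$, since $N\le3^p$. By (2), (3), (5) and Lemma 7, it suffices to show for each $t$ that
$$\mathbb E\sum_{j,\pm}\varphi(\theta_{j,\pm}(u^j))\,|\bar x_j^\top z^j|\le C\sqrt n\,L^2 . \tag{7}$$

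The vector $u^j$ is determined by $y$ and its active columns, and there are at most $2^p$ choices of those columns. At least $p-1-n\ge p/4$ other columns $l$ must satisfy $|x_l^\top u^j|\le1$. For a fixed choice, each does so independently with conditional probability at most $1/(\varsigma\|u^j\|)$. Hence
$$\Pr\{\varsigma\|u^j\|>256\}\le2^p\,256^{-p/4}=2^{-p},$$
and these events contribute $O(1)$ to (7).

Otherwise $\theta_{j,+}+\theta_{j,-}\ge1/128$. If $|\theta_{j,\pm}|\le2\sqrt L$, integrate $\varphi$ over an interval of length $c/\sqrt L$ on either side of that threshold. This shows that both $q_j$ and $1-q_j$ are at least $c\varphi(\theta_{j,\pm})/\sqrt L$. In all cases, therefore,
$$\varphi(\theta_{j,\pm})\le C\sqrt L\,q_j(1-q_j)+e^{-2L}.$$
Finally, (1) gives
$$\mathbb E\big[q_j(u^j)(1-q_j(u^j))\,|\bar x_j^\top z^j|\big]=\mathbb E\big[\mathbf 1\{j\notin J\}\,q_j(u)\,|\bar x_j^\top z|\big],$$
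and Lemma 10 proves (7). ∎

## 5 Lower bound

Until the proof of Theorem 3 at the end of this section, assume that $L$ is sufficiently large and that

$$p\ge Cn,\qquad n\ge L^{30},\qquad n\sigma L^{30}\le\tau\le1 .$$

We first build an instance with random means at a convenient scale, and normalize it afterwards.

### 5.1 The construction

Set
$$\Lambda=L^{10},\qquad\varepsilon=2\Lambda\sigma,\qquad R=L^6\varepsilon,\qquad\delta=R/L,\qquad F=\tau L^{-8}.$$
Choose the integer $k$ so that $\delta_0:=2^k\sqrt{\delta F}$ lies in $(L^{-8},2L^{-8}]$. Then $4^k\ge nL^{-8}$ and $k\le2L$. Define
$$\gamma=(\delta/F)^{1/(2k)}\in[\tfrac12,1],\qquad\delta_i=\delta_0(\gamma/2)^i,\qquad f_i=\delta_0(2\gamma)^{-i},\qquad\mu_i=5(k-i+1)f_i .$$
Thus $\delta_k=\delta$, $f_k=F$, $\delta_i\le f_i$ and $F\le f_i\le\delta_0$. With $V=2^k\delta=\delta_0\gamma^k$, the assumptions give
$$nR\le\tau,\qquad L^2\varepsilon\sqrt n\le V/L,\qquad V/R\ge cL^{-25/2}/\sqrt{\sigma\tau}. \tag{8}$$

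There are $k+2$ *control rows*, labelled $*,0,1,\dots,k$. The other rows form the *bulk*. Let $M=C_0n$ for a large absolute integer $C_0$. The columns are as follows.

| Column | Control rows | Bulk rows |
|---|---|---|
| anchor | $e_*$ | $0$ |
| folds $(i,\pm)$, $1\le i\le k$ | $(1-\delta_i)e_*\pm\gamma_ie_{i-1}-e_i$ | $0$ |
| link $\ell$ | $e_*+e_k$ | $-\Lambda g$ |
| $M+1$ bulk columns | $(1-r_j)e_*$ | $\Lambda h_j$ |
| padding | $0$ | $0$ |

Here $\gamma_1=\gamma\delta_0/3$ and $\gamma_i=\gamma$ for $i>1$. The variables $g\sim\mathcal N(0,I/n)$, $h_j\sim\mathcal N(0,I)$ and $r_j\sim\mathrm{Unif}[R,2R]$ are independent.

We add independent $\mathcal N(0,\varepsilon^2)$ noise to every entry, except those of $\Lambda g$ and $\Lambda h_j$. These are already Gaussian with variance at least $\varepsilon^2$. The response is
$$y=3e_*+e_0-\sum_{i=1}^k\mu_ie_i+\frac{4\tau}{\sqrt n}\,\xi .$$

By symmetry and Lemma 6, it suffices to count the crossings of the last bulk column. We delete that column, and from now on $u$, $b$ and $J$ refer to the problem without it. Write $H=(h_1,\dots,h_M)$, and let $b_H$ hold the coefficients of the bulk columns. Write the bulk part of $u$ as $w/\Lambda$, and put
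$$a_0=\delta_0u_0/3,\qquad a_i=u_i\quad(1\le i\le k).$$

Let $\mathcal E$ be the event on which the following hold.

- Each added noise entry of $X$ is $O(\varepsilon\sqrt L)$, and the added noise of each column has norm $O(\varepsilon\sqrt n)$.
- The noise in $y$ has entries $O(\tau\sqrt{L/n})$ and norm $O(\tau)$.
- We have $\frac12\le\|g\|\le2$, $\ \|H^\top g\|_\infty\le C\sqrt L$ and $\|H\|\le C\sqrt n$.
- For every bulk vector $x$, $\ \max_jh_j^\top x\ge c\|x\|$.

Then $\Pr(\mathcal E)\ge1-e^{-10L}$. The first three items are standard Gaussian tail bounds. For the fourth, $M^{-1}\sum_j(h_j^\top x)_+$ has mean $1/\sqrt{2\pi}$ for unit $x$. Its largest deviation over unit $x$ has expectation $O(\sqrt{n/M})$, by symmetrization and contraction. That deviation is $M^{-1/2}$-Lipschitz in $H$, so Gaussian concentration applies.

Let $T(x)=2|x|-1$, and let $T^k$ be its $k$-fold iterate.

**Lemma 11 (Folding).** *On $\mathcal E$, for all $t\in[1,2]$, we have $b\ge0$. The anchor and at least one fold at each level are active, and no padding column is active. Moreover,*
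$$\|u\|+\|b\|_1\le C,\qquad|u_*-1|\le CR/L^4,\qquad\|w\|\le CR,\qquad b_\ell+\|b_H\|_1\le F,$$
$$|u_0-t|\le\tfrac1{10},\qquad|a_k-\delta\,T^k(u_0/3)|\le\delta/10 .$$

*Proof sketch.* The anchor pins $u_*$ near one. The folds then impose $a_i\ge\gamma|a_{i-1}|-\delta_i$, up to small errors. The response pushes each $a_i$ down hard enough to make this an equality. The full proof is in Appendix B. ∎

### 5.2 The motion of the bulk

When the link is active, $g^\top w$ follows the oscillating coordinate $a_k$. We show that $w$ must then move about $\sqrt n$ times faster than $a_k$.

An active column is orthogonal to $u'$, and $\|u'\|\le\|y\|\le C$ on $\mathcal E$. Apply this first to the anchor and then to the other active columns. On $\mathcal E$ we obtain
$$u_*'=O(\varepsilon\sqrt n),\qquad|a_k'|\le C\delta_0\gamma^k+Ck\varepsilon\sqrt n\le CV, \tag{9}$$
$$h_j^\top w'=O(\varepsilon\sqrt n)\ \text{ for active bulk columns},\qquad g^\top w'=a_k'+O(\varepsilon\sqrt n)\ \text{ if }b_\ell>0 . \tag{10}$$

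**Lemma 12 (Good Times).** *Let $t$ be uniform on $[1,2]$ and independent of the data. With probability at least $c$, the event $\mathcal E$ holds and*
$$|a_k'|\ge cV,\qquad b_\ell>0,\qquad n-|J|\le CL,\qquad\|w\|\ge cR .$$

*Proof.* On $\mathcal E$, the continuous function $u_0$ traverses $[1.1,1.9]$. So $a_k$ passes from below $-0.9\delta$ to above $0.9\delta$ at least $c2^k$ times, and
$$\int_1^2|a_k'|\,\mathbf 1\{a_k\ge\delta/2\}\,dt\ge cV .$$
By (9), the event $\mathcal E\cap\{a_k\ge\delta/2,\ |a_k'|\ge cV\}$ has probability at least some absolute constant $c_1>0$.

On this event, the constraint of the link forces $g^\top w\ge\delta/4$. If $b_\ell=0$, then $u=u^\ell$, and $u^\ell$ is independent of $g$. Since $\|w\|\le CR$, this case has probability at most $\exp(-cn/L^2)$.

Next, $n-|J|=\operatorname{tr}P_J^\perp$. The control rows contribute at most $k+2$ to this trace. For the bulk rows, Gaussian integration by parts in $\xi$ gives, for each $t$,
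$$t\,\mathbb E\sum_{i\in\mathrm{bulk}}(P_J^\perp)_{ii}=\frac{\sqrt n}{4\tau}\,\mathbb E\,\xi_{\rm bulk}^\top u_{\rm bulk}\le\frac{Cn}\tau\big(R+e^{-5L}\big)\le C .$$
Here we used $\|u\|\le t\|y\|$ off $\mathcal E$. By Markov's inequality, $n-|J|\le CL$ except with probability $c_1/4$.

In that case, on $\mathcal E$, at least $n/2$ bulk columns are active, and each has $h_j^\top w\ge R/2$. Since $\|H\|\le C\sqrt n$, it follows that $\|w\|\ge cR$. ∎

The velocity $w'$ is thus confined to a subspace of dimension $O(L)$. If this subspace were independent of $g$, it would be almost orthogonal to $g$. The next lemma handles the dependence by absorbing the effect of the link into the response noise.

**Lemma 13 (Delocalization).** *Fix $t\in[1,2]$. Except with probability $e^{-L}$, the event $\mathcal E\cap\{b_\ell>0\}$ implies*
$$|g^\top w'|\le C\sqrt{\frac{n-|J|+L}n}\,\|w'\|+CL^2\varepsilon\sqrt n .$$

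*Proof.* *Step 1: a fixed link coefficient.* For a pair $(\beta,\zeta)\in\mathbb R^2$, let $\tilde y$ be the vector $ty-\beta x_\ell$ with its $*$ entry replaced by $\zeta$. Solve the Lasso without the link, with response $\tilde y$ and penalty one. Call the residual $\tilde u$ and the active set $\tilde J$. Let $W$ be the projection of $\ker X_{\tilde J}^\top$ onto the bulk rows.

The bulk part of $\tilde y$ is $ty_{\rm bulk}+\Lambda\beta g$. Gaussian regression gives
$$g=\alpha\,\tilde y_{\rm bulk}+\tilde g,\qquad\alpha=\frac{\Lambda\beta}{16t^2\tau^2+\Lambda^2\beta^2},\qquad|\alpha|\le\frac1\tau .$$
The vector $\tilde g$ is centered Gaussian with covariance at most $I/n$, and it is independent of $W$. Call the pair *bad* if $\|P_W\tilde g\|^2>C(\dim W+L)/n$. For large $C$, each fixed pair is bad with probability at most $e^{-10L}$.

*Step 2: the actual link coefficient.* Let $\kappa_1$ and $\kappa_2$ be the $*$ entries of $x_\ell$ and $ty$. Condition on all other variables. These determine the set of bad pairs.

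The actual solution defines the pair $(\beta,\zeta)=(b_\ell,\ \kappa_2-b_\ell\kappa_1)$, for which $\tilde u=u$ and $\tilde J=J\setminus\{\ell\}$. On $\mathcal E$ this pair lies in
$$Q=\{(\beta,\zeta)\in[-C,C]^2:\ \tilde u_*\ge\tfrac12,\ \|\tilde u\|\le C\}.$$
If $b_\ell>0$, then $x_\ell^\top u=1$, and we can recover
$$\kappa_1=\frac{1-\sum_{i\ne*}x_{\ell,i}\,\tilde u_i}{\tilde u_*},\qquad\kappa_2=\zeta+\beta\kappa_1 .$$

We may assume that the entries of $x_\ell$ outside row $*$ have norm $O(\Lambda)$, since otherwise $\mathcal E$ fails. Because $\tilde u$ is a projection of $\tilde y$, the recovery map is $C\Lambda^2$-Lipschitz on $Q$. It therefore expands area by at most $C\Lambda^4$. The density of $(\kappa_1,\kappa_2)$ is at most $\sqrt n/(\varepsilon\tau)$, and the bad pairs in $Q$ have expected area at most $Ce^{-10L}$. Hence
$$\Pr\{\mathcal E,\ b_\ell>0,\ \text{the actual pair is bad}\}\le\frac{C\Lambda^4\sqrt n}{\varepsilon\tau}\,e^{-10L}\le e^{-L}.$$

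*Step 3: the two parts of $g$.* Suppose the actual pair is not bad. Since $w'\in W$ and $\dim W\le n-|J|+1$,
$$|\tilde g^\top w'|\le C\sqrt{(n-|J|+L)/n}\ \|w'\| .$$
The bulk rows of $u=ty-Xb$ give $\tilde y_{\rm bulk}=w/\Lambda+\Lambda Hb_H+e$, where $\|e\|\le C\varepsilon\sqrt n$. By Lemma 11, (10) and (8),
$$|\alpha\,\tilde y_{\rm bulk}^\top w'|\le\frac{C(R+\varepsilon\sqrt n)}\tau\|w'\|+\frac{C\Lambda F}\tau\,\varepsilon\sqrt n\le\frac C{\sqrt n}\|w'\|+CL^2\varepsilon\sqrt n .$$
Adding the two bounds proves the lemma. ∎

### 5.3 Counting the crossings

**Proposition 14.** *The instance of Section 5.1 satisfies $\mathbb EN\ge cL^{-13}n^{3/2}/\sqrt{\sigma\tau}$.*

*Proof.* Combine Lemmas 12 and 13 with (8) and (10). For $t$ uniform on $[1,2]$, with probability at least $c$, the event $\mathcal E$ holds and
$$cR\le\|w\|\le CR,\qquad\|w'\|\ge cV\sqrt{n/L}. \tag{11}$$

Let the deleted column have parameters $r$ and $h$, and noise $e$ in its control rows. It crosses whenever
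$$r=\psi(t):=\frac{u_*-1+h^\top w+e^\top u}{u_*}.$$
On $\mathcal E$, the area formula shows that the number of such $t\in[1,2]$, averaged over $r$, is
$$\frac1R\int_1^2|\psi'(t)|\,\mathbf 1\{R\le\psi(t)\le2R\}\,dt .$$

Condition on the path and on a time satisfying (11). Then $\psi$ is Gaussian, with mean $O(R/L^4)$ and standard deviation of order $R$. So $\Pr\{R\le\psi\le2R\}\ge c_2$ for an absolute constant $c_2>0$.

The derivative $\psi'$ is also Gaussian. By (9), its standard deviation is at least $\|(w/u_*)'\|\ge\|w'\|/4$. So $\Pr\{|\psi'|\le c\|w'\|\}\le c_2/2$ for small $c$. It follows that
$$\mathbb E\big[|\psi'|\,\mathbf 1\{R\le\psi\le2R\}\big]\ge c\|w'\| .$$

Each bulk column therefore crosses at least $c(V/R)\sqrt{n/L}$ times in expectation. Sum over the $M+1$ bulk columns, and apply Lemma 6 and (8). ∎

*Proof of Theorem 3.* Taking $C$ large makes $L$ large and ensures $\tau_0:=n\sigma L^{30}\le1/20$. Build the instance with $\tau_1=\max(\tau,\tau_0)$ in place of $\tau$. Divide $X$ by $2\Lambda\sqrt n$ and $y$ by $4$.

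The result can be written as random means plus independent Gaussian noise of levels $\varsigma$ and $\eta$. The means absorb the variables $r_j$ and all surplus Gaussian variance.

Let $\rho=\max\{1,\|\bar y\|,\max_j\|\bar x_j\|\}$. Gaussian tail bounds give $\Pr\{\rho>1\}\le Cpe^{-cn}$ and $\mathbb E\rho^4\le Cp$. Theorem 1, applied after dividing by $\rho$, bounds the conditional expectation of $N$ by $\rho^2e^{CL}$. So the event $\{\rho>1\}$ contributes at most one to $\mathbb EN$, and
$$S(n,p,\sigma,\tau)\ge cL^{-13}\frac{n^{3/2}}{\sqrt{\sigma\tau_1}}-1 .$$
The right side is at least $cL^{-28}\min\{n/\sigma,\ n^{3/2}/\sqrt{\sigma\tau}\}$. ∎

## 6 Discussion and open problems

For overcomplete designs under small perturbations, Corollary 4 determines the smoothed complexity of the Lasso path up to logarithms. The two noises play unequal roles. Some design noise is necessary for a polynomial bound over all designs. Response noise changes the order only beyond the threshold $\tau=n\sigma$, where it halves the exponent of $1/\sigma$.

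Three questions remain. First, Theorem 1 covers square and tall designs, but our matching construction needs $p\ge Cn$. Second, we have not shown that the bound $n/\sigma$ is attained when $\sigma\gg1/n$ and $\tau$ is constant. Third, our results concern expectations, and it would be useful to know how well the number of kinks concentrates.

## Appendix A. Proof of the Window Lemma

Let $K_j(t)$ be the integrand in (2) with $\omega=1$, including the factor $1/\varsigma$. It is the conditional rate of crossings of column $j$ per unit of $\log t$. All paths below omit column $j$.

Apply (3) with $h=z$. Then apply it with $h=d$, using $z=(u-d)/\|u\|$. This gives
$$K_j(t)\le\frac C\varsigma\min\Big\{\|z\|,\ \frac{1+\|d\|}{\|u\|}\Big\}. \tag{12}$$

*Small $t$.* If $t\|y\|\le1/2$, then $\theta_{j,\pm}\ge1/(2t\|y\|)$, and (3) gives $K_j(t)\le Ct\|y\|/\varsigma$. Otherwise the same bound follows from (12). Hence the expected number of kinks below $t_0=\varsigma/p$ is $O(1)$.

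*Large $t$.* Let $t\ge1$. Fix a set $B$ of $\min(n,p-1)$ columns other than $j$, and put
$$D=\sum_{l\in B}\frac1{\operatorname{dist}(x_l,\operatorname{span}X_{B\setminus\{l\}})}.$$
Each of these distances is at most $a$ with probability at most $a/\varsigma$. So $\Pr\{D>t^{1/3}\}\le n^2t^{-1/3}/\varsigma$.

If $p\le n$, expanding $d$ in the basis dual to the active columns gives $\|d\|\le D$. Also $\|u\|\ge t\operatorname{dist}(y,\operatorname{span}X_B)\ge t^{2/3}$, except with probability $t^{-1/3}/\eta$.

If $p>n$, expanding $u$ in the basis dual to $X_B$ gives $\|u\|\le D$. Gaussian integration by parts in $\xi$ then yields
$$\Pr\{z\ne0\mid X\}\le\mathbb E[\,n-|J|\mid X\,]=\frac{\mathbb E[\xi^\top u\mid X]}{\eta t}\le\frac{\sqrt n\,D}{\eta t}.$$

In both cases, (12) and $\eta\ge\varsigma$ give $\mathbb EK_j(t)\le Cn^2\varsigma^{-2}t^{-1/3}$. Hence the expected number of kinks above $t_1=(pn^2/\varsigma^2)^3$ is $O(1)$. ∎

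## Appendix B. Proof of the Folding Lemma

Work on $\mathcal E$ and fix $t\in[1,2]$. Omit the padding columns, and let $b$ minimize $\frac12\|ty-Xb\|^2+\sum_jb_j$ over $b\ge0$. Then $u=ty-Xb$ satisfies $x_j^\top u\le1$, with equality when $b_j>0$. Comparison with $b=0$ gives $\|u\|+\|b\|_1\le C$. We prove the claims for this $b$, and then check that it solves the Lasso.

*Step 1: the constraints.* Put $\Delta=1-u_*$, $\rho=R+\Delta_+$ and $\vartheta=L^{-4}$.

Noise in the control rows changes each $x_j^\top u$ by $O(\varepsilon L)$. The bulk constraints therefore give $h_j^\top w\le3\rho$ for all $j$, and so $\|w\|\le C\rho$. It follows that the added noise changes each $x_j^\top u$ by at most $C\varepsilon L+C\varepsilon\sqrt n\,\rho\le\vartheta\rho$.

The anchor constraint now gives $\Delta\ge-\vartheta\rho$. The remaining constraints become
$$\pm\gamma a_{i-1}-a_i\le\delta_i+(1-\delta_i)\Delta_++E_{i,\pm},\qquad a_k-g^\top w\le\Delta_++E_\ell,\qquad h_j^\top w\le\rho_j, \tag{13}$$
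where $|E_{i,\pm}|,|E_\ell|\le2\vartheta\rho$ and $\rho/2\le\rho_j\le3\rho$.

*Step 2: the control rows.* Row $0$ gives $u_0=t+O(\delta_0)$. Hence $|u_0-t|\le1/10$ and $|a_0|\le\delta_0$.

Let $B_i=b_{i,+}+b_{i,-}$. Let $\Gamma_i=\gamma(b_{i+1,+}-b_{i+1,-})$ for $i<k$, and let $\Gamma_k=b_\ell$. The noise in row $i$ is $O(\tau\sqrt{L/n}+\varepsilon\sqrt L)$, which is at most $F$. So
$$|B_i-t\mu_i-a_i-\Gamma_i|\le F,\qquad1\le i\le k. \tag{14}$$

*Step 3: the range of the folds.* By (13), $a_i\ge-\delta_i-(1-\delta_i)\Delta_+-2\vartheta\rho$. We show by induction on $i$ that
$$a_i\le\delta_i+8i\vartheta\rho . \tag{15}$$

We may assume $a_i>8\vartheta\rho$. If $i<k$, the fold $(i+1,-)$ cannot be tight, because the fold $(i+1,+)$ would then be violated. Thus $\Gamma_i\ge0$, which also holds for $i=k$. By (14), $B_i>0$, so one fold at level $i$ is tight. This gives
$$a_i\le\gamma|a_{i-1}|-\delta_i-(1-\delta_i)\Delta_++2\vartheta\rho .$$
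By induction, $|a_{i-1}|\le\delta_{i-1}+(1-\delta_{i-1})\Delta_++8(i-1)\vartheta\rho$. Since $\gamma\delta_{i-1}=2\delta_i$ and $\gamma\le1$, (15) follows.

*Step 4: the link and bulk coefficients.* If $b_\ell>0$, the link is tight, and (15) gives
$$g^\top w\le\delta+(8k+2)\vartheta\rho-\Delta_+\le2\delta .$$
The bulk rows of $u=ty-Xb$ give
$$\big\|Hb_H-b_\ell\,g+w/\Lambda^2\big\|\le C\tau/\Lambda .$$
Take the inner product of this vector with $w$. Active bulk columns have $h_j^\top w\ge\rho/2$, and $\delta/\rho\le1/L$, so
$$\|b_H\|_1\le4b_\ell/L+C\tau/\Lambda .$$
Taking the inner product with $g$ instead gives
$$b_\ell\le C\sqrt L\,\|b_H\|_1+C\tau/\Lambda .$$
For large $L$ these two bounds yield $b_\ell+\|b_H\|_1\le C\sqrt L\,\tau/\Lambda\le F$.

*Step 5: the anchor is active.* Put $B_{k+1}=b_\ell$. By (14) and (15), $B_i\le B_{i+1}+Ck(\delta_0+\vartheta)$. Hence $\sum_iB_i\le C/L$.

Row $*$ now shows that the anchor coefficient is at least $3t-u_*-C/L>0$. So the anchor is tight, and $|\Delta|\le\vartheta\rho$. This gives $\rho\le2R$, $\ |u_*-1|\le2R/L^4$ and $\|w\|\le CR$.

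*Step 6: every level is active.* Steps 3 and 5 give $|a_i|\le2\delta_i\le2f_i$. We show by downward induction that $0<B_i<2t\mu_i$.

For $i=k$, (14) gives $|B_k-t\mu_k|\le4F<t\mu_k$. For $i<k$, we have $|\Gamma_i|<2\gamma t\mu_{i+1}=5t(k-i)f_i$, and therefore
$$|B_i-t\mu_i|<5t(k-i)f_i+3f_i<t\mu_i .$$

Each level thus has a tight fold, and (13) gives $a_i=\gamma|a_{i-1}|-\delta_i+O(\vartheta R)$. Since $\gamma\le1$, the errors at most add up:
$$a_k=\delta\,T^k(u_0/3)+O(k\vartheta R)=\delta\,T^k(u_0/3)+O(\delta/L^2).$$

*Step 7: return to the Lasso.* Every column considered so far satisfies $x_j^\top u\ge1-O(\delta_0+\sqrt n\,R)>0$. Every padding column satisfies $|x_j^\top u|\le C\varepsilon\sqrt n<1$. So $b$, extended by zeros, meets the optimality conditions of the Lasso and is its unique solution. ∎
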